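# Learning Process Rewards from Outcomes at a Horizon-Free Rate: A Martingale Testing Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The process reward of a step is the change it causes in the expected final outcome. We determine how accurately all $H$ process rewards of an episode can be learned from $n$ episodes labeled only by their outcomes. When the value function belongs to a class of $M$ candidates, Monte Carlo regression has a worst-case total squared error of order $H\log M/n$. We prove that the minimax error is of order $\log M/n$ for every $H$, with no assumption on the dynamics or on the structure of the class. Exact labels for every step improve this error by at most a constant factor. The proof rests on a pathwise inequality: if two forecasts of the same outcome have different increments, then at least one of them loses to an explicit martingale test. The inequality yields an online algorithm whose error, summed over all steps of all episodes, is $O(\log M)$, and an offline estimator for infinite classes. We also give a horizon-free guarantee under misspecification in terms of the Bellman error, and show that none is possible in terms of the best error in the class.

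**Keywords:** Credit assignment, process rewards, temporal difference, function approximation, horizon-free learning, martingale.

## 1 Introduction

Credit assignment is the task of dividing the outcome of an episode among its steps. A standard definition of the credit of a step, also called its *process reward*, is the resulting change in the conditional expectation of the outcome. It underlies advantage functions in reinforcement learning (RL), reward redistribution (Arjona-Medina et al., 2019), and process verifiers for language models (Setlur et al., 2025). Labeling individual steps requires annotators or fresh simulations from intermediate states, whereas the outcome comes with the episode. It is therefore natural to ask how much is lost by learning from outcomes alone, and whether the loss grows with the horizon $H$.

The available answers have two limitations. First, the general-purpose method, which regresses the outcome on the history and then takes differences, pays a factor $H$. Second, the guarantees that avoid this factor need special structure. Cheikhi and Russo (2023) prove that temporal-difference (TD) learning can estimate value differences much better than Monte Carlo regression, in an asymptotic analysis of tabular chains. Pan and Schölkopf (2026) also compare the two methods in the tabular case. Error bounds for increments or gradients are known for linear classes on ergodic chains (Liu and Olshevsky, 2021) and elliptic diffusions (Mou, 2025). Direct advantage estimation (Pan et al., 2022) centers its estimates using known action probabilities. The horizon-free RL guarantees of Wang et al. (2024) allow nonlinear classes, but require a class of transition models. For the different goal of policy optimization, Jia, Rakhlin and Xie (2025) compare outcome and process supervision up to polynomial factors in $H$.

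To our knowledge, it has remained open whether process rewards can be learned without dependence on $H$ when all we know is an arbitrary class containing the value function. This paper answers the question affirmatively, at the optimal rate. Our contributions are as follows.

(i) For a class of size $M$, the minimax error is $\Theta(\log M/n)$, uniformly in $H$. The lower bound persists under exact process supervision. The upper bound comes from an online algorithm that needs no Markov property, Bellman completeness, convexity, or knowledge of the dynamics. In contrast, every method that returns a fixed mixture of the candidates pays a factor $H$.

(ii) For infinite classes, we recover the process rewards of the observed episodes at the classical entropy-integral rate of least squares, again uniformly in $H$. A further covering condition extends the guarantee to new episodes.

(iii) Under misspecification, the additional error is at most a constant times the second moment of the accumulated Bellman error. We prove that this quantity cannot be replaced by the error of the best candidate.

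Several ingredients of our approach have precedents. Jia and Zhou (2022) formulate policy evaluation through martingale orthogonality conditions with adapted test functions, and Zanette and Wainwright (2022) use test functions in offline RL. Our test function has three parts. The first exploits the relation between TD and the Dirichlet form (Ollivier, 2018; Liu and Olshevsky, 2021). The second is the running-maximum strategy from pathwise proofs of Doob's inequality (Acciaio et al., 2013). The third is a weighted version of the excess-movement statistic of Augenblick and Rabin (2021). Our online algorithm balances the tests as in defensive forecasting (Vovk et al., 2005) and logical induction (Garrabrant et al., 2016). Our offline estimator is a tournament in the manner of Baraud et al. (2017) and Xie and Jiang (2021). The new ingredient is the pathwise inequality in Proposition 1, which converts such tests into a fast rate free of $H$.

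Section 2 formulates the problem, and Section 3 presents lower bounds. Section 4 develops the test and the two algorithms. Section 5 treats misspecification and two applications, and Section 6 concludes. The proofs are in the Appendix.

## 2 Problem Formulation and Preliminaries

An episode is a sequence of observations $x_0,\dots,x_H$ with an unknown law $P$. The last observation includes an outcome $Y\in[0,1]$. Let $\mathcal F_h=\sigma(x_0,\dots,x_h)$. For any sequence $u$, write $\Delta u_h=u_{h+1}-u_h$. Sums and products over $h$ run from $0$ to $H-1$ unless indicated otherwise.

The *value process* is
$$V_h=\mathbb E[Y\mid\mathcal F_h],$$
and the process rewards are its increments $\Delta V_h$. In a decision process under a fixed policy, $Y$ is the total reward, and $V_h$ is the reward collected so far plus the value-to-go. If actions are recorded as separate observations, the increment at an action is its advantage. Shorter episodes can be padded to length $H$.

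A *forecaster* $f$ is a sequence of measurable functions $f_h(x_0,\dots,x_h)\in[0,1]$ with $f_H=Y$. The learner is given a class $\mathcal C$ of forecasters.

**Assumption 1.** *The value process $V$ belongs to $\mathcal C$.*

For two paths $u,v\in\mathbb R^{H+1}$, and for a forecaster $f$, define the loss and the risk by
$$L(u,v)=\max_{0\le h\le H}(u_h-v_h)^2+\sum_h(\Delta u_h-\Delta v_h)^2,\qquad R(f)=\mathbb E\,L(f,V).\tag{1}$$
The second term of $L$ is the *total* error in the process rewards. The first also requires the values to be accurate at all times simultaneously. Note that $\sqrt L$ is a norm of $u-v$, and that
$$L(u,v)\le5\sum_{h=0}^H(u_h-v_h)^2.\tag{2}$$
Summing over steps is the right normalization, because $\mathbb E\sum_h(\Delta V_h)^2\le\operatorname{Var}(Y)\le1/4$. If the errors were averaged instead, assigning zero credit to every step would already achieve $O(1/H)$.

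A *learner* maps $n$ independent episodes to a forecaster, which need not belong to $\mathcal C$.

The only property of $V$ we use is that it is a bounded martingale. For every adapted process $\xi$ with $|\xi_h|\le1$, called a *test function*,
$$\mathbb E\sum_h\xi_h\Delta V_h=0,\qquad \mathbb E\prod_h(1+\xi_h\Delta V_h)=1.\tag{3}$$
The product is the wealth of a gambler who bets on the movements of the forecast.

## 3 Monte Carlo Regression and Lower Bounds

Monte Carlo regression minimizes the sample mean of $H^{-1}\sum_h(f_h-Y)^2$ over $\mathcal C$. Under Assumption 1 with $|\mathcal C|=M$, the usual analysis of least squares bounds its time-averaged squared error by $O(\log M/n)$. By (2), its risk is $O(H\log M/n)$. The factor $H$ appears even in a very simple problem.

**Example 1.** Let $Y$ be a fair coin, independent of all earlier observations, so that $V_h=1/2$ for $h<H$. Let $\mathcal C=\{V,g\}$, where $g_h=1/2+\mathbf 1\{h\text{ odd}\}/(2\sqrt n)$ for $h<H$, and let $H\ge2$. Regression selects $g$ whenever $\sum_{k\le n}(2Y^k-1)>\sqrt n/2$. By symmetry and the Paley–Zygmund inequality, this event has probability at least $3/32$. On this event the loss is at least $(H-1)/(4n)$.

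The next theorem gives the benchmark for all learners, and shows that no better selection rule removes the factor $H$.

**Theorem 1.** *Let $H\ge1$, $M\ge2$ and $n\ge m:=\lfloor\log_2M\rfloor$.*

*(a) There is a class of size at most $M$ such that every learner has expected risk at least $m/(132n)$ under some law satisfying Assumption 1. This holds for the second term of (1) alone, and even if $V_0,\dots,V_H$ are revealed in every training episode.*

*(b) There is a class of size at most $M$ such that every learner returning a convex combination of its members, with weights determined by the training data, has expected risk at least $(H-1)m/(22n)$ under some law satisfying Assumption 1.*

Our online algorithm avoids part (b) by continuing to revise its weights within an episode, before the outcome is known.

## 4 Martingale Tests and Learning Algorithms

### 4.1 A pathwise inequality

Let $u,v\in[0,1]^{H+1}$ and put $d_h=v_h-u_h$. Define
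$$m_h^+=\max_{s\le h}(d_s)_+,\qquad m_h^-=\max_{s\le h}(-d_s)_+,\qquad q_h=(m_h^+)^2+(m_h^-)^2 .$$
The test of $u$ against the alternative $v$, and the wealth it earns, are
$$\xi_h(u,v)=\frac{2(d_h+m_h^+-m_h^-)+q_h(1-2u_h)}{32},\qquad K(u,v)=\prod_h\bigl(1+\xi_h(u,v)\Delta u_h\bigr).\tag{4}$$
The number $\xi_h(u,v)$ is a continuous function of the two paths up to time $h$. Directly from (4),
$$|\xi_h(u,v)|\le\tfrac3{16}\max_{s\le h}|v_s-u_s|,\qquad |\xi_h(u,v)-\xi_h(u,v')|\le\max_{s\le h}|v_s-v_s'|.\tag{5}$$

**Proposition 1.** *For all $H\ge1$ and all $u,v\in[0,1]^{H+1}$ with $u_H=v_H$,*
$$K(u,v)\,K(v,u)\ \ge\ \exp\bigl(L(u,v)/64\bigr).$$

Each part of the test has its own role. The term $d_h$ earns the squared differences of the increments, and the running extremes earn the maximal difference. Compounding these bets has a second-order cost proportional to $\sum_hq_h(\Delta u_h)^2$, which on a given path can be of order $H$. The last term of the test recovers that cost.

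By (3), a martingale cannot be expected to lose to a test. Hence any forecaster that withstands the test against $V$ must be close to $V$ in the loss $L$. Both algorithms below look for such a forecaster.

### 4.2 Online learning

Let $\mathcal C=\{f^1,f^2,\dots\}$ be finite or countable, with prior weights $w_i>0$ summing to one. Candidate $i$ holds a wealth $W^i$, initially $w_i$, and bets against the learner's own forecast $p$. Wealth carries over between episodes.

**Algorithm 1.** In each episode, do the following for $h=0,\dots,H-1$.

1. Observe the forecasts $f_h^i$. For $z\in[0,1]$, let $\xi_h^i(z)$ be the value that $\xi_h(p,f^i)$ would take if $p_h=z$. Let
$$W_h^i(z)=W_{h-1}^i\bigl(1+\xi_{h-1}^i(z-p_{h-1})\bigr).$$
For $h=0$, let $W_0^i(z)$ instead be the wealth at the start of the episode.
2. Form the aggregate bet $G_h(z)=\sum_iW_h^i(z)\xi_h^i(z)$.
3. If $G_h(1)\ge0$, announce $p_h=1$. Otherwise, if $G_h(0)\le0$, announce $p_h=0$. Otherwise announce the smallest root of $G_h$.
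4. Set $W_h^i=W_h^i(p_h)$ and $\xi_h^i=\xi_h^i(p_h)$.

Finally, set $p_H=Y$ and $W_H^i=W_{H-1}^i(1+\xi_{H-1}^i\Delta p_{H-1})$.

The guarantee does not require independent episodes. We allow any filtration $(\mathcal F_{k,h})$, ordered by episode $k$ and then by step $h$, to which the candidates are adapted. We write $V_h^k=\mathbb E[Y^k\mid\mathcal F_{k,h}]$, and a superscript $k$ always indicates the episode.

**Theorem 2.** *Suppose that $f^{i,k}=V^k$ for some $i$ and all $k$. Then Algorithm 1 satisfies*
$$\mathbb E\exp\Bigl(\frac1{64}\sum_{k=1}^\infty L(p^k,V^k)\Bigr)\le\frac1{w_i}.$$
*In particular, the total loss is at most $64\log(1/w_i)$ in expectation, and at most $64\log(1/(w_i\delta))$ with probability at least $1-\delta$.*

For independent episodes and a class of size $M$, take the uniform prior. The wealths after $0,1,\dots,n$ training episodes define $n+1$ forecasters for a new episode. Let $\bar p$ be their average.

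**Corollary 1.** *Under Assumption 1,*
$$\mathbb E\,R(\bar p)\le\frac{64\log M}{n+1}.$$
*Consequently, for $n\ge\log_2M\ge1$, the minimax risk for the worst class of size $M$ is $\Theta(\log M/n)$, with universal constants, both with and without exact process labels.*

For a finite class, each step can be carried out by bisection in $O(M\log(2nH))$ arithmetic operations. Indeed, accepting an approximate root with $|G_h|\le1/(nH)$ keeps the total wealth at most $2$ over $n$ episodes, which replaces $1/w_i$ by $2/w_i$ in the bound for those episodes.

### 4.3 Offline learning with infinite classes

Now let $\mathcal C$ be compact in the supremum norm over times and histories. Let $N(\gamma)$ be the smallest size of a $\gamma$-net contained in $\mathcal C$. Given $n$ independent episodes, define
$$\Gamma(f,g)=\sum_{k=1}^n\Bigl[\log K(f^k,g^k)-\frac{L(f^k,g^k)}{256}\Bigr],\qquad \hat f\in\arg\min_{f\in\mathcal C}\ \max_{g\in\mathcal C}\Gamma(f,g),$$
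where the minimizer is chosen measurably.

**Theorem 3.** *Under Assumption 1, for every $\gamma>0$,*
$$\varepsilon_n:=\mathbb E\Bigl[\frac1n\sum_{k=1}^nL(\hat f^k,V^k)\Bigr]\le\gamma^2+2304\Bigl(\frac{\log N(\gamma)}n+\frac1{\sqrt n}\int_0^\gamma\sqrt{\log N(t)}\,dt\Bigr).\tag{6}$$
*Suppose also that $\mathcal C$ can be partitioned into $N'$ cells, each satisfying $\mathbb E\sup_{f,g\in\text{cell}}L(f,g)\le\beta^2$. Then on a new episode, for every $A>0$,*
$$\mathbb E\min\{A,L(\hat f,V)\}\le4\varepsilon_n+2\beta^2+\frac{4A\log N'}n.\tag{7}$$

Only the entropy of the values enters (6), although the loss involves their increments. If $\log N(t)=O(t^{-a})$ with $0<a<2$, it gives the classical regression rate $n^{-2/(2+a)}$. Some truncation in (7) is necessary for an estimator inside $\mathcal C$, by Theorem 1(b).

**Example 2.** Suppose that $f_h=\varphi(s_h)$ for $h<H$, where the states satisfy $\sum_h|\Delta s_h|^2\le1$, as for a walk with steps of size $H^{-1/2}$. Let $\|\varphi\|$ be the larger of the supremum norm and the Lipschitz constant. The forecasters given by $\varphi$ and $\psi$ satisfy $L\le3\|\varphi-\psi\|^2$, so no truncation is needed for a class bounded in this norm. If the class has entropy $O(t^{-a})$ in this norm, with $0<a<2$, then $\mathbb E R(\hat f)=O(n^{-2/(2+a)})$. If it is a Lipschitz image of $[0,1]^r$, then $\mathbb ER(\hat f)=O(r\log n/n)$. Neither bound involves $H$.

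## 5 Extensions and Applications

### 5.1 Misspecified classes

We now drop Assumption 1. For a forecaster $f$, define its Bellman errors and their accumulated size by
$$b_h=\mathbb E[\Delta f_h\mid\mathcal F_h],\qquad B(f)=\sum_h|b_h|.$$
In the online setting, the conditioning is on $\mathcal F_{k,h}$.

**Theorem 4.** *For every $i$ and $n$, Algorithm 1 satisfies*
$$\sum_{k=1}^n\mathbb E\,L(p^k,V^k)\le256\log\frac1{w_i}+300\sum_{k=1}^n\mathbb E\,B(f^{i,k})^2 .$$
*For independent episodes, $\mathbb ER(\bar p)\le256\log M/(n+1)+300\min_{f\in\mathcal C}\mathbb EB(f)^2$.*

One might hope to replace the last term by a constant multiple of $\min_fR(f)$. This is impossible for any learner and any amount of data.

**Theorem 5.** *There are universal constants $c_0,C_0>0$ such that, for all sufficiently large integers $T$ and $H=T(2T+1)$, some class of two forecasters has the following property. For every $n$ and every learner $\hat p$, there is a law under which*
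$$\min_{f\in\mathcal C}R(f)\le\frac{C_0}{\sqrt H}\qquad\text{and}\qquad\mathbb E\,R(\hat p)\ge\frac{c_0}{\log H}.$$

The construction is a discrete version of Lévy's noncanonical representation of Brownian motion; see Jeulin and Yor (1990). A small change to the increments of a Gaussian walk makes them independent of its endpoint. Nearly correct process rewards can then be indistinguishable from noise.

### 5.2 Policy gradients

Let $\psi_h$ be the score of the transition from $h$ to $h+1$ with respect to the policy parameters. It is square integrable and $\mathcal F_{h+1}$-measurable, and has zero mean given $\mathcal F_h$. The policy gradient is $g=\mathbb E[Y\sum_h\psi_h]=\mathbb E\sum_h\psi_h\Delta V_h$. A critic $p$ replaces it by $g_p=\mathbb E\sum_h\psi_h\Delta p_h$. With the Fisher matrix $I=\mathbb E\sum_h\psi_h\psi_h^\top$, the Cauchy–Schwarz inequality gives
$$\bigl(a^\top(g_p-g)\bigr)^2\le(a^\top Ia)\,R(p)\quad\text{for every }a.$$
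Under Assumption 1, the critic $\bar p$ therefore has expected squared bias at most $64\log M/(n+1)$ in the natural-gradient norm, whatever the horizon and the parameterization.

### 5.3 Value-guided sampling

Suppose that $Y\in[\kappa,1]$ with $\kappa>0$, and that we wish to sample from the tilted law $dQ=(Y/V_0)\,dP$. Guided decoding (Yang and Klein, 2021) draws $x_0$ from $P$, and then draws each $x_{h+1}$ from its conditional law under $P$, reweighted in proportion to $p_{h+1}$. Call the resulting law $Q^p$. Small errors in the values can be amplified over a long horizon (Rohatgi et al., 2025), but a small risk (1) rules this out.

**Proposition 2.** *If $p$ takes values in $[\kappa,1]$, then $\mathrm{KL}(Q\,\|\,Q^p)\le2R(p)/\kappa^4$.*

Under Assumption 1, clip the candidates to $[\kappa,1]$ and apply Corollary 1 after rescaling this interval to $[0,1]$. The expected divergence is then at most $128\log M/(\kappa^4(n+1))$. Training uses only logged episodes and their outcomes.

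## 6 Conclusions

Process rewards can be learned from outcomes at the rate of a one-step regression problem. For finite classes containing the value function, neither a long horizon nor the absence of step labels changes the order of the minimax risk. This conclusion tolerates small accumulated Bellman errors, but fails if the class is only assumed to contain a candidate of small risk.

Our results concern the law that generates the data, and do not address off-policy evaluation. Algorithm 1 also takes time linear in the size of the class. Whether the same rate is attainable with a standard regression oracle remains open.

## Appendix: Proofs of Statements

### Proof of Theorem 1

Draw $\theta$ uniformly from $\{0,1\}^m$. Each episode has a context $j\in\{0,\dots,m\}$, and each $j\ge1$ has probability $1/(n+m)$. The context of a new episode is nonzero and absent from the training data with probability
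$$\frac m{n+m}\Bigl(1-\frac1{n+m}\Bigr)^n\ge\frac m{2en}.$$
On this event, $\theta_j$ is a fair coin given the training data. Observations not specified below are blank.

(a) Let $x_0=j$ and $\theta_0=0$, and let $Y$ be Bernoulli with mean $\theta_j/2$. The class consists of the value processes $f_h^\theta=\theta_j/2$, $h<H$. The last process reward is $Y-\theta_j/2$. In an unseen context, $Y=0$ has probability $3/4$, and then $\theta_j=1$ has conditional probability $1/3$. Any estimate of the last process reward thus has mean squared error at least $\frac34\cdot\frac14\cdot\frac29=\frac1{24}$. Labels from other contexts do not affect this calculation. Since $48e<132$, the claim follows by averaging over $\theta$.

(b) Let $Y=0$, and let $x_0=(j,\theta_j)$ for $j\ge1$. For $\theta'\in\{0,1\}^m$, set $f_h^{\theta'}=1$ if $h<H$ is odd and $x_0=(j,b)$ with $b\ne\theta'_j$. Set it to zero otherwise. Then $f^\theta=V=0$ almost surely. If a mixture gives total weight $\lambda_j$ to $\{\theta':\theta'_j=1\}$, its loss in context $j$ is at least $(H-1)(\lambda_j-\theta_j)^2$. In an unseen context, this has mean at least $(H-1)/4$. Finally, $8e<22$. ∎

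### Proof of Proposition 1

We use summation by parts in the form
$$\sum_h\alpha_h\Delta z_h=\sum_h(\alpha_h-\alpha_{h-1})(z_H-z_h),\qquad\alpha_{-1}=0.\tag{8}$$

**Lemma 1.** *If $u\in[0,1]^{H+1}$ and $0\le\alpha_0\le\dots\le\alpha_{H-1}$, then*
$$\sum_h\alpha_h(1-2u_h)\Delta u_h\ge\sum_h\alpha_h(\Delta u_h)^2-\frac{\alpha_{H-1}}4 .$$

*Proof.* Let $z_h=u_h(1-u_h)\in[0,1/4]$. Then $(1-2u_h)\Delta u_h=(\Delta u_h)^2+\Delta z_h$, and (8) gives $\sum_h\alpha_h\Delta z_h\ge-\alpha_{H-1}/4$. ∎

Put $a_h=d_h+m_h^+-m_h^-$ and $q=q_{H-1}$. Since $d_H=0$, we have $q\ge\max_hd_h^2$ and
$$-2\sum_hd_h\Delta d_h=d_0^2+\sum_h(\Delta d_h)^2 .$$
Whenever $m_h^+>m_{h-1}^+$, we have $d_h=m_h^+$. Hence (8) yields
$$-2\sum_hm_h^+\Delta d_h=2\sum_h(m_h^+-m_{h-1}^+)m_h^+\ge(m_{H-1}^+)^2 .$$
The same argument applies to $m^-$ and $-d$. Adding the three relations gives
$$-2\sum_ha_h\Delta d_h\ge\sum_h(\Delta d_h)^2+q.\tag{9}$$

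Since $|a_h|\le2\sqrt{q_h}$ and $q_h\le2$,
$$\xi_h(u,v)^2\le\frac{(4+\sqrt2)^2}{32^2}\,q_h\le\frac{q_h}{32}.$$
By (5), we may apply $\log(1+z)\ge z-z^2$, valid for $z\ge-1/2$, to each factor of $K(u,v)$. Together with Lemma 1, this gives
$$32\log K(u,v)\ge2\sum_ha_h\Delta u_h+\sum_hq_h(1-2u_h)\Delta u_h-\sum_hq_h(\Delta u_h)^2\ge2\sum_ha_h\Delta u_h-\frac q4 .$$
Exchanging $u$ and $v$ changes the sign of $a_h$ and leaves $q_h$ unchanged. Adding the two inequalities and using (9),
$$32\log\bigl(K(u,v)K(v,u)\bigr)\ge\sum_h(\Delta d_h)^2+\frac q2\ge\frac{L(u,v)}2 .\qquad∎$$

### Proofs of Theorem 2 and Corollary 1

The wealths are positive by (5). The series defining $G_h$ converges uniformly, so $G_h$ is continuous and the root in Step 3 exists. In all three cases of that step,
$$G_h(p_h)(z-p_h)\le0\quad\text{for every }z\in[0,1].$$
Therefore
$$\sum_iW_{h+1}^i=\sum_iW_h^i+G_h(p_h)\Delta p_h\le\sum_iW_h^i ,$$
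and the total wealth never exceeds one. In particular, $w_i\prod_{k\le n}K(p^k,f^{i,k})\le1$. By Proposition 1, on every sample path and for every $i$,
$$\exp\Bigl(\frac1{64}\sum_{k=1}^nL(p^k,f^{i,k})\Bigr)\le\frac1{w_i}\prod_{k=1}^nK(f^{i,k},p^k).\tag{10}$$
The process $\xi_h(f^{i,k},p^k)$ is adapted. If $f^{i,k}=V^k$, the product on the right has mean one, by successive conditioning as in (3). Taking expectations and using monotone convergence proves the exponential bound. Jensen's and Markov's inequalities give the other two statements.

For independent episodes, the forecaster defined by the wealths after $k-1$ episodes has expected risk $\mathbb EL(p^k,V^k)$. Summing over $k\le n+1$ and using the convexity of $L$ gives the upper bound in Corollary 1. Theorem 1(a) gives the lower bound. ∎

### Proof of Theorem 3

We first establish two bounds for martingale transforms. The second uses the exponential supermartingale of Bercu and Touati (2008).

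**Lemma 2.** *(a) Let $\zeta$ and $s$ be adapted, with $s$ nondecreasing and $|\zeta_h|\le s_h\le1/5$. Then*
$$\mathbb E\exp\Bigl(\sum_h\zeta_h\Delta V_h-\frac{s_{H-1}^2}2\Bigr)\le1 .$$
*(b) For any family of at most $D$ adapted processes over $n$ episodes, all bounded in absolute value by $\delta$,*
$$\mathbb E\max_\zeta\sum_{k,h}\zeta_h^k\Delta V_h^k\le\delta\sqrt{n\log D}.$$

*Proof.* (a) Put $\tilde\zeta_h=\zeta_h+2s_h^2(1-2V_h)$. Then $|\tilde\zeta_h|\le1.4s_h\le1/2$, and so $\tilde\zeta_h^2\le2s_h^2$. The inequality $\log(1+z)\ge z-z^2$ and Lemma 1 give
$$\log\prod_h(1+\tilde\zeta_h\Delta V_h)\ge\sum_h\zeta_h\Delta V_h-\frac{s_{H-1}^2}2 .$$
The product has mean one by (3).

(b) For every real $z$, $e^{z-z^2/2}\le1+z+z^2/2$. Thus a centered variable $X$ satisfies $\mathbb E\exp(X-X^2/2-\mathbb EX^2/2)\le1$. Let
$$\Lambda=\sum_{k,h}\bigl((\Delta V_h^k)^2+\mathbb E[(\Delta V_h^k)^2\mid\mathcal F_{k,h}]\bigr),\qquad\text{so that }\mathbb E\Lambda\le n/2 .$$
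For each $\zeta$ and $\lambda>0$, successive conditioning gives
$$\mathbb E\exp\Bigl(\lambda\sum_{k,h}\zeta_h^k\Delta V_h^k-\frac{\lambda^2\delta^2\Lambda}2\Bigr)\le1 .$$
Since $\Lambda$ does not depend on $\zeta$, summing over the family and applying Jensen's inequality bounds the expected maximum by $(\log D)/\lambda+\lambda\delta^2n/4$. Now optimize over $\lambda$. ∎

Let $Z=\max_g\Gamma(V,g)$. By Proposition 1 and the definition of $\hat f$,
$$\frac1{128}\sum_kL(\hat f^k,V^k)\le\Gamma(\hat f,V)+\Gamma(V,\hat f)\le2Z.\tag{11}$$
Define
$$S(g)=\sum_{k,h}\xi_h(V^k,g^k)\Delta V_h^k,\qquad \mu_k(g)=\max_h|g_h^k-V_h^k| .$$
Then $\Gamma(V,g)\le S(g)-\sum_k\mu_k(g)^2/256$.

Let $\gamma_j=2^{-j}\gamma$, and let $\pi_jg$ be a nearest point to $g$ in a smallest $\gamma_j$-net. We have $\mu_k(g)^2\ge\mu_k(\pi_0g)^2/2-\gamma^2$, and $S(\pi_jg)\to S(g)$ by (5). Hence
$$Z\le\frac{n\gamma^2}{256}+\max_g\Bigl[S(\pi_0g)-\frac1{512}\sum_k\mu_k(\pi_0g)^2\Bigr]+\sum_{j\ge1}\max_g\bigl[S(\pi_jg)-S(\pi_{j-1}g)\bigr].$$

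For a fixed net point $g$, apply Lemma 2(a) in each episode with $\zeta_h=\xi_h(V,g)/9$ and $s_h=\max_{t\le h}|g_t-V_t|/48$. As $2\cdot48^2=9\cdot512$, the exponential of one ninth of the first bracket has mean at most one. The first maximum therefore has mean at most $9\log N(\gamma)$.

The $j$th maximum in the series ranges over at most $N(\gamma_j)^2$ martingale transforms, whose integrands are bounded by $3\gamma_j$ in view of (5). By Lemma 2(b), the series has mean at most
$$\sum_{j\ge1}3\gamma_j\sqrt{2n\log N(\gamma_j)}\le9\sqrt n\int_0^\gamma\sqrt{\log N(t)}\,dt .$$
Substituting these bounds into (11) proves (6).

For (7), assign to each cell $E$ the random variable $\ell_E=\min\{A,\inf_{g\in E}L(g,V)\}$, with mean $r_E$. Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\mathbb Ee^{-\ell_E/A}\le e^{-r_E/(2A)}$. Independence and Jensen's inequality then give
$$\mathbb E\max_E\Bigl[\frac{nr_E}2-\sum_k\ell_E^k\Bigr]\le A\log N' .$$
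The cell $\hat E$ containing $\hat f$ satisfies $\ell_{\hat E}^k\le L(\hat f^k,V^k)$. Thus $\mathbb Er_{\hat E}\le2\varepsilon_n+2A(\log N')/n$. For each fixed $f\in E$, the triangle inequality gives $\mathbb E\min\{A,L(f,V)\}\le2r_E+2\beta^2$, and (7) follows. ∎

### Proof of Theorem 4

Fix an episode and write $f=f^{i,k}$ and $B=B(f)$. By (5),
$$\mathbb E\log K(f,p)\le\mathbb E\sum_h\xi_h(f,p)b_h\le\frac3{16}\mathbb E\bigl[\sqrt{L(p,f)}\,B\bigr]\le\frac{\mathbb EL(p,f)}{128}+\frac98\mathbb EB^2 .$$
Taking logarithms and expectations in (10), and rearranging, we obtain
$$\sum_k\mathbb EL(p^k,f^{i,k})\le128\log\frac1{w_i}+144\sum_k\mathbb EB(f^{i,k})^2.\tag{12}$$

Next let $e=V-f$. Since $f_H=Y$, we have $e_h=\mathbb E[\sum_{s\ge h}b_s\mid\mathcal F_h]$. Thus $|e_h|\le\mathbb E[B\mid\mathcal F_h]$, and Doob's inequality gives $\mathbb E\max_he_h^2\le4\mathbb EB^2$. With the martingale $X_h=\mathbb E[\sum_sb_s\mid\mathcal F_h]$, we also have $\Delta e_h=\Delta X_h-b_h$. The two terms are orthogonal, so
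$$\mathbb E\sum_h(\Delta e_h)^2=\mathbb E\sum_h(\Delta X_h)^2+\mathbb E\sum_hb_h^2\le2\mathbb EB^2 .$$
Hence $\mathbb EL(f,V)\le6\mathbb EB^2$. Combining this with (12) and $L(p,V)\le2L(p,f)+2L(f,V)$ proves the first claim. The second follows as in Corollary 1. ∎

### Proof of Theorem 5

*The Gaussian walk.* Let $Z_0,\dots,Z_T$ be independent standard Gaussians, and set
$$S_t=Z_0+\dots+Z_t,\qquad \eta_t=Z_t-\frac{S_{t-1}}t\quad(1\le t\le T).$$
For $s\ge t$, we have $\operatorname{Cov}(\eta_t,S_s)=1-t/t=0$. It follows that $\eta_1,\dots,\eta_t,S_t$ are independent for every $t$, and $\operatorname{Var}\eta_t=1+1/t\le2$. Let $\eta'$ be a copy of $\eta$, independent of everything else.

*The laws.* Fix an integer $D$ and $\theta\in[0,1)^D$. An episode consists of a blank $x_0$ followed by $T$ independent blocks, each with $2T+1$ observations:

- The first observation is a uniform token $(i,\omega)\in\{1,\dots,D\}\times[0,1)$. It determines $Z_0=\Phi^{-1}((\omega+\theta_i)\bmod1)$, where $\Phi$ is the standard Gaussian distribution function.
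- The next $T$ observations are the pairs $(\eta_t,\eta_t')$.
- Each of the last $T$ observations displays $S_T$.

Put $\sigma^2=1/(32\log H)$ and $c^2=\sigma^2/(T(T+1))$. Let $U$ start at $1/2$, move by $cZ_0,\dots,cZ_T$ in the first $T+1$ steps of each block, and stay constant in the remaining steps. Let $Y$ be $U_H$ clipped to $[0,1]$. Call this law $P_\theta$. Let $P'_\theta$ be the law obtained by swapping the two entries of every observed pair.

For fixed $\theta$, the identity $Z_t=\eta_t+S_{t-1}/t$ shows that $U$ is adapted. Each $Z_t$ is independent of the earlier observations, so $U$ is a martingale.

*The class.* Let $F$ start at $1/2$. In each block it stays constant at the token, moves by $c$ times the first entry of each pair, and then moves in $T$ equal increments to the current value of $U$. That value is determined by the displayed sums, so $F$ is a function of the history that does not involve $\theta$. Define $F'$ in the same way from the second entries. Let $f,f'$ be $F,F'$ clipped to $[0,1]$. Both end at $Y$, and we take $\mathcal C=\{f,f'\}$.

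*The approximation error.* Work under $P_\theta$. The contribution of one block to $\mathbb E\sum_h(\Delta F_h-\Delta U_h)^2$ is at most
$$c^2\Bigl(1+\sum_{t=1}^T\frac1t+\frac{3T+1}T\Bigr)\le c^2(6+\log T).$$
The total over all blocks is $O(1/T)$. Each $F_h-U_h$ is a centered Gaussian of variance at most $c^2(3T+1)\le3\sigma^2/T$. The Gaussian maximal inequality gives $\mathbb E\max_h(F_h-U_h)^2=O(\sigma^2\log H/T)=O(1/T)$.

Each of $F_h,F_h',U_h$ is Gaussian with mean $1/2$ and variance at most $2\sigma^2$. A centered Gaussian $X$ of variance $s^2$ satisfies $\mathbb E(|X|-a)_+^2\le s^2e^{-a^2/(2s^2)}$. Clipping therefore changes each of these variables by at most $2\sigma^2H^{-2}$ in mean square. The same bound holds for $V_h-U_h=\mathbb E[Y-U_H\mid\mathcal F_h]$. By (2),
$$\mathbb EL(f,F)+\mathbb EL(f',F')+\mathbb EL(V,U)=O(1/H).\tag{13}$$
Hence $R(f)=O(1/T)$ under every $P_\theta$. By symmetry, $R(f')=O(1/T)$ under every $P'_\theta$.

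On the other hand, the steps at which pairs are observed give $\mathbb EL(F,F')\ge2T^2c^2\ge\sigma^2$. By (13), $\mathbb EL(f,f')\ge\sigma^2/4$ for large $T$.

*Indistinguishability.* Draw $\theta$ uniformly, and consider the $n$ training episodes together with one new episode. Denote expectations under the two resulting mixtures by $\mathbb E_1$ and $\mathbb E_2$. Choose $D$ so large that, with probability at least $1/2$, all $(n+1)T$ token indices are distinct. This event is independent of the Gaussian variables.

Conditionally on this event, the Gaussian variables are independent of all the tokens. In each block, $\eta$, $\eta'$ and $S_T$ are independent, and $\eta$ and $\eta'$ have the same law. The observations therefore have the same conditional law under the two mixtures. Evaluating losses on the new episode, and using $L(f,f')\le2L(\hat p,f)+2L(\hat p,f')$, we get
$$\mathbb E_1L(\hat p,f)+\mathbb E_2L(\hat p,f')\ge\frac14\,\mathbb EL(f,f')\ge\frac{\sigma^2}{16}.$$
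Since $L(\hat p,V)\ge L(\hat p,f)/2-L(f,V)$, and likewise for $f'$,
$$\mathbb E_1L(\hat p,V)+\mathbb E_2L(\hat p,V)\ge\frac{\sigma^2}{32}-O(1/T).$$
For large $T$, some $P_\theta$ or $P'_\theta$ thus gives expected risk at least $\sigma^2/128$. Since $T$ is of order $\sqrt H$, the theorem follows. ∎

### Proof of Proposition 2

Let $\rho_h=p_{h+1}V_h/(V_{h+1}p_h)$. By the chain rule,
$$\mathrm{KL}(Q\,\|\,Q^p)=\sum_h\mathbb E_Q\bigl[\log\mathbb E_Q[\rho_h\mid\mathcal F_h]-\log\rho_h\bigr]\le\sum_h\mathbb E_Q\frac{(\rho_h-1)^2}{\rho_h},$$
where we used $\log z\le z-1$ and $-\log z\le1/z-1$. The density of $Q$ on $\mathcal F_{h+1}$ is $V_{h+1}/V_0$. With $e=V-p$, the $h$th term on the right equals
$$\mathbb E\frac{(e_h\Delta V_h-V_h\Delta e_h)^2}{p_hp_{h+1}V_hV_0}\le\frac2{\kappa^4}\,\mathbb E\bigl[e_h^2(\Delta V_h)^2+(\Delta e_h)^2\bigr].$$
Apply Lemma 1 with $u=V$ and $\alpha_h=\max_{s\le h}e_s^2$, and take expectations using (3). This gives $\mathbb E\sum_he_h^2(\Delta V_h)^2\le\frac14\mathbb E\max_he_h^2$. Summing over $h$ completes the proof. ∎
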